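# A SELF-ADAPTIVE RELAXATION RULE WITH ALMOST LINEAR DEPENDENCE ON THE OPERATOR NORMS FOR THE SPLIT EQUALITY COMMON FIXED-POINT PROBLEM OF FIRMLY QUASI-NONEXPANSIVE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration of Zhao, Li and Zong for the consistent split equality common fixed-point problem of firmly quasi-nonexpansive operators in Hilbert spaces. Let $\Lambda$ measure the norms of the linear operators, and let $D$ bound the initial distance to the solution set. If the relaxation parameters are fixed in advance and bounded away from $0$ and $2$, the worst-case number of steps needed to reach a residual $\varepsilon$ has order $\Lambda^2D^2/\varepsilon^2$. We give a deterministic rule that selects the parameters in $(0,1]$ during the run, without knowledge of the norms, and lowers this number to $\Lambda^{1+o(1)}D^2/\varepsilon^2$ for $0<\varepsilon\le D$. The iteration itself is unchanged. Under the usual demiclosedness assumption it converges weakly, and a viscosity variant converges strongly with a bound of the same form. No method that moves in the span of the computed directions can beat the order $\Lambda D^2/\varepsilon^2$. The gain is asymptotic in $\Lambda$, and our constants are large.

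**Keywords.** Split equality common fixed-point problem; Firmly quasi-nonexpansive operators; Self-adaptive step-size; Iteration complexity; Chebyshev steps.

## 1. INTRODUCTION

Let $H_1,H_2,H_3$ be real Hilbert spaces. Given bounded linear operators $A:H_1\to H_3$, $B:H_2\to H_3$ and nonlinear operators $U:H_1\to H_1$, $T:H_2\to H_2$, the split equality common fixed-point problem (SECFP) of Moudafi [1] asks for

$$x\in F(U),\quad y\in F(T)\quad\text{with}\quad Ax=By, \tag{1.1}$$

where $F(\cdot)$ denotes the fixed point set. For metric projections $U$ and $T$ this is the split equality problem (SEP). For $B=I$ it is the split common fixed point problem of Censor and Segal [2]. We denote the solution set by $\Gamma$ and put

$$G(x,y)=Ax-By,\qquad \Lambda=\sqrt{1+\|G\|^2}.$$

Thus $\max\{\|A\|,\|B\|\}\le\Lambda\le\sqrt{1+\|A\|^2+\|B\|^2}$.

The first methods for (1.1) with firmly quasi-nonexpansive operators [1, 3] use step-sizes that depend on $\|A\|$ and $\|B\|$. For related split problems, López et al. [4] and Wang [5] computed the step-size from the current residual instead. Zhao, Li and Zong [6] extended Wang's method to (1.1) as follows:

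$$\begin{cases}u_n=x_n-Ux_n+A^*(Ax_n-By_n), & x_{n+1}=x_n-\tau_nu_n,\\ v_n=y_n-Ty_n-B^*(Ax_n-By_n), & y_{n+1}=y_n-\tau_nv_n,\end{cases} \tag{1.2}$$

where $\gamma_n\in(0,2)$ and

$$\tau_n=\gamma_n\frac{r_n^2}{\|u_n\|^2+\|v_n\|^2},\qquad r_n^2=\|x_n-Ux_n\|^2+\|y_n-Ty_n\|^2+\|Ax_n-By_n\|^2. \tag{1.3}$$

Their main result [6, Theorem 3.5] gives weak convergence to a solution if $\Gamma\neq\emptyset$, the operators $I-U$ and $I-T$ are demiclosed at the origin, and $\{\gamma_n\}$ stays away from $0$ and $2$. They also prove strong convergence of a viscosity variant. If $D$ bounds the distance from $(x_0,y_0)$ to $\Gamma$, their proof shows that an iterate with $r_n\le\varepsilon$ appears within

$$O\big(\Lambda^2D^2/\varepsilon^2\big) \tag{1.4}$$

steps. So the norms are not needed to run the method, but they enter its cost quadratically.

Other work on split problems treats wider classes of operators, strong convergence and inertial terms [7, 8, 9], or linear convergence under regularity assumptions [10, 11]. We know of no published bound for (1.1), valid for all firmly quasi-nonexpansive operators, that improves the factor $\Lambda^2$ in (1.4).

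In other settings, a good choice of step-sizes is known to accelerate an iteration. For linear systems, Young [12] used the reciprocals of Chebyshev nodes, and Lebedev and Finogenov [13] found a stable order for them. Agarwal, Goel and Zhang [14] analyzed that order under additive errors. Altschuler and Parrilo [15] obtained a partial acceleration for smooth convex minimization. Raydan and Svaiter [16] observed that relaxation speeds up steepest descent, and the experiments in [6] favor $\gamma_n<1$.

These results do not apply to (1.2)–(1.3), for three reasons. The terms $x_n-Ux_n$ and $y_n-Ty_n$ need not be gradients or depend continuously on the iterate, and they act at every step. Formula (1.3) forbids long steps unless the current iterate permits them. Finally, no spectral bound is available.

We show that acceleration is nevertheless possible. For consistent problems with firmly quasi-nonexpansive operators, we construct a rule for $\gamma_n\in(0,1]$ under which (1.2)–(1.3) reaches $r_n\le\varepsilon$, for any $0<\varepsilon\le D$, within

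$$\Phi(\Lambda)\frac{D^2}{\varepsilon^2}\ \text{ steps},\qquad \Phi(\Lambda)\le\Lambda\exp\Big(C\sqrt{\ln(3\Lambda)}\,\ln\ln(3\Lambda)\Big)=\Lambda^{1+o(1)}. \tag{1.5}$$

Here $C$ is a large absolute constant. The rule needs no operator norms, no earlier iterates and no additional operator evaluations. It uses the ordering of [13], and it nests short damping steps between longer ones, much as the telescopic integrators of Gear and Kevrekidis [17] do. The new points are that the nesting tolerates the nonlinear terms, and that a cycle can be abandoned without loss whenever its next step would require $\gamma_n>1$.

Our concern is the general class of operators. The SEP is a smooth convex minimization problem, and for it Nesterov's momentum method [18] already gives $O(\Lambda D/\varepsilon)$.

Section 2 collects the tools and constructs the step-sizes. Section 3 proves (1.5) and, under demiclosedness, weak convergence. Section 4 treats the viscosity variant. Section 5 shows that (1.4) is sharp for every sequence $\{\gamma_n\}$ that is fixed in advance and admitted by [6, Theorem 3.5], and that (1.5) is optimal among span methods up to the factor $\Lambda^{o(1)}$.

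## 2. PRELIMINARIES

Let $H$ be a real Hilbert space. The metric projection onto a nonempty closed convex set $S$ is written $P_S$, and weak convergence is written $\rightharpoonup$.

**Definition 2.1.** An operator $V:H\to H$ with $F(V)\ne\emptyset$ is *firmly quasi-nonexpansive* if
$$\langle z-Vz,z-w\rangle\ge\|z-Vz\|^2\qquad\text{for all } z\in H,\ w\in F(V).$$

The fixed point set of such an operator is closed and convex.

**Definition 2.2.** The operator $I-V$ is *demiclosed at the origin* if $z_n\rightharpoonup z$ and $z_n-Vz_n\to0$ imply $z\in F(V)$.

**Lemma 2.3.** [19] *Let $S$ be nonempty, closed and convex. Let $\{z_n\}$ be Fejér monotone with respect to $S$, that is, $\|z_{n+1}-w\|\le\|z_n-w\|$ for all $n$ and $w\in S$. If all weak cluster points of $\{z_n\}$ lie in $S$, then $z_n\rightharpoonup\tilde z$, where $\tilde z=\lim_nP_Sz_n$.*

**Lemma 2.4.** [20] *Let $s_i,\eta_i\ge0$, $\theta_i\in(0,1)$ and $\zeta_i,\omega_i\in\mathbb R$ satisfy*
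$$s_{i+1}\le(1-\theta_i)s_i+\theta_i\zeta_i,\qquad s_{i+1}\le s_i-\eta_i+\omega_i.$$
*Suppose that $\sum\theta_i=\infty$, that $\omega_i\to0$, and that $\limsup_k\zeta_{i_k}\le0$ along every subsequence with $\eta_{i_k}\to0$. Then $s_i\to0$.*

We now construct the step-sizes. A *segment* of a finite list is a possibly empty run of consecutive entries. Its *polynomial* is $\prod(1-t\lambda)$, where $t$ runs over the entries of the segment. Put
$$\mu_0(\lambda)=\lambda,\qquad \mu_{k+1}=\mu_k(1-4^k\mu_k).$$
By induction, $0\le\mu_k\le4^{-k}$ on $[0,1]$.

For $t\ge4^k$ define a list $W_k(t)$ recursively. Let $W_0(t)=(t)$. For $t\ge4^{k+1}$, let $t'\le t''$ be the roots of $s^2-ts+4^kt=0$. They are positive and satisfy $1/t'+1/t''=4^{-k}$, so

$$4^k<t'\le2\cdot4^k\le t'',\qquad t'+t''=t. \tag{2.1}$$

Let $W_{k+1}(t)$ be $W_k(t')$ followed by $W_k(t'')$. This is a form of the Lebedev–Finogenov ordering. The next lemma is a simple version of the stability estimates in [13, 14].

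**Lemma 2.5.** *The list $W_k(t)$ has $2^k$ entries, each at least $1$, with sum $t$. Its polynomial is $1-t\mu_k$. On $[0,1]$, the polynomial of a proper initial segment has modulus at most $1$, and that of an arbitrary segment has modulus at most $t$.*

*Proof.* The case $k=0$ is clear. Assume the assertions for $k$. The number, size and sum of the entries of $W_{k+1}(t)$ follow from (2.1), and
$$(1-t'\mu_k)(1-t''\mu_k)=1-t\mu_k+4^kt\mu_k^2=1-t\mu_{k+1}.$$
By (2.1), $|1-t'\mu_k|\le1$, which gives the bound for proper initial segments.

A segment contained in one half is bounded by $t''\le t$. Any other segment consists of a segment of $W_k(t')$ and an initial segment of $W_k(t'')$. It is therefore bounded by
$$t'\max\{1,4^{-k}t''-1\}=t'(4^{-k}t''-1)=t-t'\le t.\qquad\square$$

For an integer $J\ge1$, called the *level*, set

$$R=4^J,\qquad q=20J,\qquad m=q(2^{J+1}-1),\qquad\delta=R^{-13}. \tag{2.2}$$

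Write down $q$ copies of $W_0(1)$, then $q$ copies of $W_1(4)$, and so on, ending with $q$ copies of $W_J(4^J)$. Divide all entries by $2R$ and call the resulting list $t_1,\dots,t_m$. For $0\le s\le m$, put $p_s(\lambda)=\prod_{i=1}^s(1-t_i\lambda)$.

**Lemma 2.6.** *The following statements hold.*

(i) *$\frac1{2R}\le t_i\le\frac14$ for all $i$, and $\sum_it_i\le q$.*

(ii) *On $[0,R]$ we have $|p_s|\le1$, and the polynomial of every segment of $t_1,\dots,t_m$ has modulus at most $R$.*

(iii) *On $(0,R]$ we have $|p_m(\lambda)|\le(2\lambda)^{-q}$, and $|p_s(\lambda)|\le(2t_{s+1}\lambda)^{-q}$ for $s<m$.*

*Proof.* For $k\ge1$, both halves of $W_k(4^k)$ equal $W_{k-1}(4^k/2)$. Hence its entries are at most $4^k/2$. Together with Lemma 2.5 and $\sum_{k\le J}4^k\le2R$, this gives (i).

Put $\lambda'=\lambda/(2R)\in[0,1]$. A complete copy of $W_k(4^k)$ contributes the factor $1-4^k\mu_k(\lambda')\in[0,1]$. Every segment consists of a segment of one copy, possibly followed by complete copies and an initial segment of another copy. So (ii) follows from Lemma 2.5.

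The copies with index less than $k$ together contribute
$$\prod_{l<k}\big(1-4^l\mu_l(\lambda')\big)^q=\big(\mu_k(\lambda')/\lambda'\big)^q\le(4^k\lambda')^{-q}.$$
Taking $k=J+1$ gives the bound for $p_m$.

Now let $t_{s+1}$ come from a copy of $W_k(4^k)$. The remaining factors of $p_s$ form complete copies and an initial segment, so $|p_s(\lambda)|\le(4^k\lambda')^{-q}$. If $k\ge1$, then $2Rt_{s+1}\le4^k/2$, and hence $4^k\lambda'\ge2t_{s+1}\lambda$. If $k=0$, then $2t_{s+1}\lambda=\lambda/R\le1$, and (ii) suffices. $\square$

## 3. THE WEAK CONVERGENCE THEOREM

We use the following assumptions.

**(A1)** $\Gamma\neq\emptyset$, and $U$ and $T$ are firmly quasi-nonexpansive.

**(A2)** $I-U$ and $I-T$ are demiclosed at the origin.

Assumption (A1) is in force throughout Sections 3 and 4. In the product space $H=H_1\times H_2$, write
$$z_n=(x_n,y_n),\quad e_n=(x_n-Ux_n,\,y_n-Ty_n),\quad M=G^*G,\quad d_n=e_n+Mz_n.$$
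Then $d_n=(u_n,v_n)$ and $r_n^2=\|e_n\|^2+\|Gz_n\|^2$. Put $\sigma_n=r_n^2/\|d_n\|^2$, with $\sigma_n=0$ if $d_n=0$. The iteration (1.2)–(1.3) becomes

$$z_{n+1}=z_n-\tau_nd_n=(I-\tau_nM)z_n-\tau_ne_n,\qquad\tau_n=\gamma_n\sigma_n. \tag{3.1}$$

In the algorithm, $n$ always denotes the index of the current iterate. To *step with size $\tau$* means to apply (3.1) with $\tau_n=\tau$ and increase $n$ by one.

**Algorithm 3.1.** At level $J$, with the data (2.2) and $t_1,\dots,t_m$, define procedures $\mathrm{Sweep}(j)$ for $0\le j\le J$. The procedure $\mathrm{Sweep}(J)$ does nothing. For $j<J$, the procedure $\mathrm{Sweep}(j)$ is as follows.

- Call $\mathrm{Sweep}(j+1)$ twice.
- For $i=1,\dots,m$: if $t_iR^{-j}>\sigma_n$, return from this call; otherwise step with size $t_iR^{-j}$ and call $\mathrm{Sweep}(j+1)$.

Choose any $z_0\in H$, and set $J=1$ and $n_0=0$. Round $i=0,1,2,\dots$ starts at $z_{n_i}$ and has three parts.

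1. Step with size $\sigma_{n_i}$, and put $\ell_i=\|z_{n_i+1}-z_{n_i}\|$.
2. Run $\mathrm{Sweep}(0)$ a total of $J$ times. Interrupt this whole part as soon as the current iterate satisfies
$$r_n\ge\delta\|Mz_n\|. \tag{3.2}$$
The test is applied to $z_{n_i+1}$ and to every iterate produced in this part.
3. If there was no interruption and $r_n>\ell_i$, increase $J$ by one. In all cases put $n_{i+1}=n$.

**Remark 3.2.** Every step has the form (1.2)–(1.3) with $\gamma_n\in(0,1]$. The rule reads only the numbers $r_n$, $\|d_n\|$ and $\|Mz_n\|$, all obtained from vectors that (1.2) already computes. The constants in (2.2) were chosen to keep the proof short, and we make no claim about practical speed. For instance, if $\Lambda\le4^{13}$, then (3.2) always holds and the rule gives $\gamma_n\equiv1$.

The first lemma contains the basic estimates of [6].

**Lemma 3.3.** (i) *We have $d_n=0$ if and only if $z_n\in\Gamma$. Moreover, $r_n\le\Lambda\sigma_n\|d_n\|$.*

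(ii) *If a step (3.1) has $0\le\tau_n\le\sigma_n$, then*
$$\|z_{n+1}-w\|^2\le\|z_n-w\|^2-\|z_{n+1}-z_n\|^2\qquad(w\in\Gamma). \tag{3.3}$$

(iii) *Under (A2), if a subsequence of $\{z_n\}$ converges weakly and its residuals tend to zero, then its limit lies in $\Gamma$.*

*Proof.* For $w\in\Gamma$ we have $Gw=0$, so
$$\langle d_n,z_n-w\rangle=\langle e_n,z_n-w\rangle+\|Gz_n\|^2\ge r_n^2.$$
Also $\|d_n\|\le\|e_n\|+\|G\|\|Gz_n\|\le\Lambda r_n$. These two inequalities give (i). Since $\tau_n\|d_n\|^2\le r_n^2$, expanding $\|z_n-w-\tau_nd_n\|^2$ gives (ii). Part (iii) follows from (A2) and the weak continuity of $G$. $\square$

For $b>0$, let $E_b$ be the spectral projection of $M$ for the interval $[0,b]$, and let $E_b^\perp=I-E_b$. By the spectral theorem,

$$\|E_bMz\|^2\le b\|Gz\|^2,\qquad b\|E_b^\perp z\|\le\|E_b^\perp Mz\|. \tag{3.4}$$

The next lemma is the main estimate. It says that $\mathrm{Sweep}(j)$ damps the spectral components above $R^j$, even when it returns early.

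**Lemma 3.4.** *Let $J\ge12$ and $\|M\|\le R^J$. Consider a call of $\mathrm{Sweep}(j)$ that starts at $z$ and returns at $z'$. Suppose that (3.2) fails at all its iterates, including $z$ and $z'$. Put $b=R^j$ and*
$$a=\|E_bMz\|,\qquad h=b\|E_b^\perp z\|,\qquad S=b\sum_n\tau_n\|Mz_n\|,$$
*where the sum runs over all steps of the call, including those of nested calls. Then*

$$S\le5^{J-j}R^2h+Ra, \tag{3.5}$$

$$\|E_b^\perp Mz'\|\le R^{-3}h+16^{J-j}R^{-7}a. \tag{3.6}$$

*Proof.* We use downward induction on $j$. For $j=J$ there are no steps and $E_b^\perp=0$, so both claims hold.

Let $j<J$, and put
$$b'=Rb,\qquad K=5^{J-j-1}R^2,\qquad\nu=16^{J-j-1}R^{-7}.$$
Since $16^J=R^2$, and $320J\le2^J$ for $J\ge12$, we have

$$R^2\le K\le R^4/5,\qquad R^{-7}\le\nu\le R^{-5},\qquad q\le m+2\le40J2^J\le R/8. \tag{3.7}$$

Because (3.2) fails, $\|e_n\|\le\delta\|Mz_n\|$ throughout the call. We refer to the steps of sizes $t_i/b$ made directly by this call as its *own* steps. Let $s\in\{0,\dots,m\}$ be their number.

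*Step 1: the spectrum in $[0,b']$.* Unrolling (3.1) from $z$ gives, for every iterate of the call,
$$z_n=\prod_{l<n}(I-\tau_lM)z-\sum_{l<n}\tau_l\prod_{l<l'<n}(I-\tau_{l'}M)e_l,$$
where the indices run over steps of the call. Steps of nested calls have size at most $1/b'$, so their factors $1-\tau\lambda$ lie in $[0,1]$ for $\lambda\in[0,b']$. The own steps form an initial segment of $t_1/b,\dots,t_m/b$ in the first product, and a segment in each of the others. Lemma 2.6(ii) therefore yields

$$E_{b'}Mz_n=\pi_n(M)E_{b'}Mz+\xi_n,\qquad\|\xi_n\|\le b'R\sum_l\tau_l\|e_l\|\le R^2\delta S, \tag{3.8}$$

with a polynomial $\pi_n$ such that $|\pi_n|\le1$ on $[0,b']$. For the last iterate $z'$ we have, more precisely, $|\pi_n(\lambda)|\le|p_s(\lambda/b)|$ on this interval.

Let $\bar a$ be the maximum of $\|E_{b'}Mz_n\|$ over the iterates of the call. Since $\|E_b^\perp E_{b'}Mz\|\le b'\|E_b^\perp z\|=Rh$, we obtain

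$$\bar a\le a+Rh+R^2\delta S. \tag{3.9}$$

*Step 2: the spectrum above $b'$.* Number the calls of $\mathrm{Sweep}(j+1)$ by $i=-1,0,\dots,s$, so that call $i\ge1$ follows the $i$th own step. Let $h_i$ be the value of $b'\|E_{b'}^\perp z_n\|$ at the start of call $i$. Let $c_i$ be the value of $\|E_{b'}^\perp Mz_n\|$ at its end. Then $h_{-1}\le Rh$, and the induction hypothesis gives
$$c_i\le R^{-3}h_i+\nu\bar a.$$

An own step of size $\tau$ satisfies $\frac12\le\tau b'\le R$. In particular, $|1-\tau\lambda|\le\tau\lambda$ for $\lambda>b'$. Hence, for $i\ge1$,
$$h_i\le R\big(c_{i-1}+\delta(\bar a+c_{i-1})\big)\le2R^{-2}h_{i-1}+3R\nu\bar a.$$
The same bound holds for $i=0$, because $h_0\le c_{-1}$ by (3.4). Since $2R^{-2}\le\frac14$, induction on $i$ gives

$$h_i\le2R^{-1}h+4R\nu\bar a,\qquad c_i\le2R^{-4}h+2\nu\bar a\qquad(0\le i\le s). \tag{3.10}$$

*Step 3: proof of (3.5).* By the induction hypothesis, call $i$ contributes at most $(Kh_i+R\bar a)/R$ to $S$. The $i$th own step contributes at most $t_i(\bar a+c_{i-1})$. Using (3.10), Lemma 2.6(i) and then (3.7), we find
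$$\begin{aligned}S&\le Kh+\frac{m+1}{R}K\big(2R^{-1}h+4R\nu\bar a\big)+(m+2)\bar a+q\big(2\bar a+2R^{-4}h\big)\\&\le2Kh+\Big(\frac12+\frac R8+\frac R4\Big)\bar a\ \le\ 2Kh+\frac R2\bar a.\end{aligned}$$
Insert (3.9) and use $R^3\delta\le1$. This gives $S\le(4K+R^2)h+Ra\le5Kh+Ra$, which is (3.5). Consequently,

$$\|\xi_n\|\le R^6\delta(a+h)\le\nu(a+h),\qquad\bar a\le2(a+Rh). \tag{3.11}$$

*Step 4: proof of (3.6).* Put $\beta=b$ if $s=m$, and $\beta=3b/(4t_{s+1})$ if $s<m$. In both cases $\beta\ge b$. By Lemma 2.6(iii),
$$|p_s(\lambda/b)|\le(2/3)^q\le R^{-5}\qquad\text{for }\beta<\lambda\le b',$$
where we used $(2/3)^4<1/4$. Splitting the spectrum at $b'$ and using (3.8), (3.10) and (3.11), we get

$$\|E_\beta^\perp Mz'\|\le c_s+R^{-5}\cdot Rh+\nu(a+h)\le8R^{-4}h+5\nu a. \tag{3.12}$$

If $s=m$, this implies (3.6).

If $s<m$, the call returned because $\tau=t_{s+1}/b$ exceeded $\sigma_n$ at $z_n=z'$. Thus
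$$\|Gz'\|^2\le r_n^2=\sigma_n\|d_n\|^2\le\tau(1+\delta)^2\|Mz'\|^2.$$
Since $\beta\tau=\frac34$, the first inequality in (3.4) gives
$$\|E_\beta Mz'\|^2\le\tfrac34(1+\delta)^2\|Mz'\|^2\le\tfrac89\|Mz'\|^2.$$
Therefore $\|Mz'\|\le3\|E_\beta^\perp Mz'\|$. By (3.12),
$$\|E_b^\perp Mz'\|\le\|Mz'\|\le24R^{-4}h+15\nu a\le R^{-3}h+16\nu a,$$
which is (3.6). $\square$

Now define
$$J_*=\max\big\{12,\lceil\sqrt{\log_2\Lambda}\,\rceil\big\},\qquad\delta_*=4^{-13J_*},\qquad N_*=J_*(40J_*)^{J_*}2^{J_*^2},$$
and put

$$\Phi(\Lambda)=6\delta_*^{-2}N_*. \tag{3.13}$$

We have $\ln\Phi(\Lambda)=J_*^2\ln2+O(J_*\ln J_*)$ and $J_*\le12+\sqrt{\log_2\Lambda}$. Hence $\Phi$ satisfies the estimate in (1.5).

**Lemma 3.5.** *The level never exceeds $J_*$, and every round has at most $N_*$ steps. For all but at most $J_*$ indices $i$,*

$$r_{n_{i+1}}^2\le\ell_i^2+4\delta_*^{-2}\ell_{i+1}^2. \tag{3.14}$$

*Proof.* From part 1 of a round we use only the inequalities

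$$\ell_i\ge\sigma_{n_i}\|d_{n_i}\|,\qquad\ell_i\ge\|z_{n_i+1}-z_{n_i}\|. \tag{3.15}$$

Suppose that round $i$ runs at level $J=J_*$ and is not interrupted. Then $\|M\|\le\Lambda^2\le R^J$. Consider one call of $\mathrm{Sweep}(0)$, leading from $z$ to $z'$. In Lemma 3.4 we have $a,h\le\|Mz\|$, so $\|E_1^\perp Mz'\|\le2R^{-3}\|Mz\|$. Since (3.2) fails at $z'$, (3.4) gives
$$\|E_1Mz'\|\le\|Gz'\|\le\delta\|Mz'\|.$$
It follows that $\|Mz'\|\le R^{-2}\|Mz\|$.

By (3.15) and Lemma 3.3(i),
$$\|Mz_{n_i+1}\|\le\|Mz_{n_i}\|+\|M\|\ell_i\le\Lambda r_{n_i}+\Lambda^2\ell_i\le2\Lambda^2\ell_i.$$
After the $J$ calls we therefore have
$$r_n<\delta\|Mz_n\|\le2\delta R^{-2J}\Lambda^2\ell_i\le\ell_i.$$
So the level is never raised beyond $J_*$.

By downward induction on $j$, a call of $\mathrm{Sweep}(j)$ makes at most $(m+2)^{J-j}-1$ steps. Hence a round has at most $J(m+2)^J\le N_*$ steps.

Fewer than $J_*$ rounds raise the level. Consider any other round $i$, and let $n=n_{i+1}$. If the round was not interrupted, then $r_n\le\ell_i$. If it was interrupted, then (3.2) gives $\|d_n\|\le r_n+r_n/\delta\le2r_n/\delta_*$. In that case $\ell_{i+1}\ge\sigma_n\|d_n\|\ge\delta_*r_n/2$. In both cases (3.14) holds. $\square$

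**Theorem 3.6.** *Assume (A1), and let $\{z_n\}$ be generated by Algorithm 3.1. Then $\{z_n\}$ is Fejér monotone with respect to $\Gamma$, and the following statements hold.*

(i) *Let $k\ge0$, $D\ge\operatorname{dist}(z_k,\Gamma)$ and $0<\varepsilon\le D$. Then $r_n\le\varepsilon$ for some $n$ with*
$$k\le n\le k+\Phi(\Lambda)\frac{D^2}{\varepsilon^2},$$
*where $\Phi(\Lambda)=\Lambda^{1+o(1)}$ is given by (3.13).*

(ii) *If (A2) also holds, then $\{z_n\}$ converges weakly to the solution $\tilde z=\lim_nP_\Gamma z_n$ of the SECFP (1.1).*

*Proof.* Every step has $\tau_n\le\sigma_n$, so (3.3) holds for all $n$. This gives Fejér monotonicity.

(i) Let $i_0$ be the first index with $n_{i_0}\ge k$. Then $n_{i_0}\le k+N_*$. Summing (3.3) with $w=P_\Gamma z_k$ gives $\sum_{i\ge i_0}\ell_i^2\le D^2$.

Let $N$ be the least integer greater than $J_*+5\delta_*^{-2}D^2/\varepsilon^2$. If $r_{n_{i+1}}>\varepsilon$ for all $i_0\le i<i_0+N$, then (3.14) yields
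$$(N-J_*)\varepsilon^2\le(1+4\delta_*^{-2})D^2\le5\delta_*^{-2}D^2,$$
a contradiction. So $r_n\le\varepsilon$ for some $n$ between $k$ and $k+(N+1)N_*$. Since $J_*+2\le\delta_*^{-2}$ and $\varepsilon\le D$, we have $N+1\le6\delta_*^{-2}D^2/\varepsilon^2$. This proves (i).

(ii) By (3.3), $\|z_{n+1}-z_n\|\to0$. In particular, $r_{n_i}\le\Lambda\ell_i\to0$. The rounds have bounded length, so
$$\max_{n_i\le n<n_{i+1}}\|z_n-z_{n_i}\|\to0.$$
Hence every weak cluster point of $\{z_n\}$ is a weak cluster point of $\{z_{n_i}\}$, and it lies in $\Gamma$ by Lemma 3.3(iii). Lemma 2.3 completes the proof. $\square$

Under an error bound with constant $\kappa$, estimate (1.4) halves the distance to $\Gamma$ in $O(\kappa^2\Lambda^2)$ steps. The same gain applies to this linear rate.

**Corollary 3.7.** *Assume (A1), and let $\{z_n\}$ be generated by Algorithm 3.1. Suppose that $\operatorname{dist}(z_n,\Gamma)\le\kappa r_n$ for all $n$ and some $\kappa\ge1$. Then $\{z_n\}$ converges strongly to a point $\tilde z\in\Gamma$, and*
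$$\|z_n-\tilde z\|\le2^{\,1-\lfloor n/(4\kappa^2\Phi(\Lambda))\rfloor}\operatorname{dist}(z_0,\Gamma).$$

*Proof.* If $z_k\notin\Gamma$, apply Theorem 3.6(i) with $D=\operatorname{dist}(z_k,\Gamma)$ and $\varepsilon=D/(2\kappa)$. It shows that the nonincreasing sequence $\operatorname{dist}(z_n,\Gamma)$ is at least halved within $4\kappa^2\Phi(\Lambda)$ steps. By Fejér monotonicity, $\|z_l-z_n\|\le2\operatorname{dist}(z_n,\Gamma)$ for $l\ge n$. So $\{z_n\}$ is a Cauchy sequence with limit in $\Gamma$, and the estimate follows as $l\to\infty$. $\square$

## 4. THE STRONG CONVERGENCE THEOREM

As in [6], we obtain strong convergence from Moudafi's viscosity method [21]. We apply the viscosity term only once per round, so that it does not disturb the sweeps.

**Algorithm 4.1.** Let $f:H\to H$ be a contraction with constant $\rho\in[0,1)$, for example $f(x,y)=(f_1(x),f_2(y))$ with contractions $f_1$ and $f_2$. Let $\alpha_i=1/(i+2)$. Run Algorithm 3.1 with part 1 of round $i$ replaced by
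$$\begin{cases}\hat z_i=z_{n_i}-\sigma_{n_i}d_{n_i},\\ z_{n_i+1}=\alpha_if(z_{n_i})+(1-\alpha_i)\hat z_i,\\ \ell_i=\max\{\|\hat z_i-z_{n_i}\|,\ \|z_{n_i+1}-z_{n_i}\|\}.\end{cases}$$

Let $z^*$ be the unique fixed point of the contraction $P_\Gamma f$. Equivalently, $z^*\in\Gamma$ and

$$\langle z^*-f(z^*),w-z^*\rangle\ge0\qquad(w\in\Gamma). \tag{4.1}$$

**Theorem 4.2.** *Assume (A1) and (A2). Then the sequence generated by Algorithm 4.1 converges strongly to $z^*$. Moreover, if*
$$D\ge\max\Big\{\|z_0-z^*\|,\ \frac{\|f(z^*)-z^*\|}{1-\rho}\Big\}\quad\text{and}\quad0<\varepsilon\le D,$$
*then $r_n\le\varepsilon$ for some $n\le27\,\Phi(\Lambda)D^2/\varepsilon^2$.*

*Proof.* If $\|z-z^*\|\le D$, then $\|f(z)-z^*\|\le\rho D+(1-\rho)D=D$. By (3.3) and induction, all the points $z_n$, $\hat z_i$ and $f(z_n)$ lie within distance $D$ of $z^*$.

Put $s_i=\|z_{n_i}-z^*\|^2$ and $\eta_i=\frac12\|\hat z_i-z_{n_i}\|^2$. The steps of part 2 do not increase the distance to $z^*$. Thus, for $n_i<n\le n_{i+1}$, convexity and (3.3) give

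$$\|z_n-z^*\|^2\le\alpha_iD^2+(1-\alpha_i)(s_i-2\eta_i)\le s_i-\eta_i+\alpha_iD^2. \tag{4.2}$$

In particular, $s_{i+1}\le s_i-\eta_i+\alpha_iD^2$.

Next, write
$$z_{n_i+1}-z^*=\big[\alpha_i(f(z_{n_i})-f(z^*))+(1-\alpha_i)(\hat z_i-z^*)\big]+\alpha_i(f(z^*)-z^*).$$
With $\theta_i=(1-\rho)\alpha_i$, the bracket has norm at most $(1-\theta_i)\sqrt{s_i}$. The inequality $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ then yields
$$s_{i+1}\le(1-\theta_i)s_i+\theta_i\zeta_i,\qquad\zeta_i=\frac2{1-\rho}\langle f(z^*)-z^*,z_{n_i+1}-z^*\rangle.$$
We also have

$$\ell_i\le\sqrt{2\eta_i}+2\alpha_iD. \tag{4.3}$$

Suppose that $\eta_i\to0$ along a subsequence. Along it, $\ell_i\to0$, so $r_{n_i}\to0$ and $z_{n_i+1}-z_{n_i}\to0$. By Lemma 3.3(iii), the weak cluster points of the corresponding subsequence of $\{z_{n_i+1}\}$ lie in $\Gamma$. Hence $\limsup\zeta_i\le0$ along it, by (4.1). Lemma 2.4 gives $s_i\to0$, and (4.2) gives $z_n\to z^*$.

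It remains to count the steps. The inequalities (3.15) hold for Algorithm 4.1, so Lemma 3.5 applies. Let $N$ be the least integer greater than $J_*+80\delta_*^{-2}D^2/\varepsilon^2$. Since $\sum_{i=N}^{2N}\alpha_i\le1$, (4.2) gives $\sum_{i=N}^{2N}\eta_i\le2D^2$. By (4.3), $\sum_{i=N}^{2N}\ell_i^2\le16D^2$.

If $r_{n_{i+1}}>\varepsilon$ for all $N\le i<2N$, then (3.14) yields $(N-J_*)\varepsilon^2\le80\delta_*^{-2}D^2$, a contradiction. So $r_n\le\varepsilon$ for some
$$n\le2NN_*\le162\,\delta_*^{-2}N_*D^2/\varepsilon^2=27\,\Phi(\Lambda)D^2/\varepsilon^2.\qquad\square$$

## 5. WORST-CASE EXAMPLES

We close with two families of finite-dimensional examples. We take $D=1$; the general case follows by scaling. The first family shows that (1.4) is sharp for parameters that are fixed in advance and bounded away from zero.

**Theorem 5.1.** *Let $0<\gamma<2$, and let a sequence $\{\gamma_n\}\subset[\gamma,2)$ be given. Let $L\ge4/\gamma$ and $0<\varepsilon\le\sqrt\gamma/4$. There are a problem satisfying (A1) and (A2) with $\|G\|^2=L$, and a point $z_0$ with $\operatorname{dist}(z_0,\Gamma)\le1$, for which (1.2)–(1.3) gives*
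$$r_n>\varepsilon\qquad\text{for all }n\le\frac{\gamma L}{64\varepsilon^2}.$$

*Proof.* Put $\tau=2/L\in(0,1)$. For $n\le\gamma L/(64\varepsilon^2)$, define positive numbers $\varphi_n$ and $s_n$ by
$$\varphi_n^2=\varepsilon^2\frac{2-\gamma_n}{\gamma_n-\tau},\qquad s_0^2=\frac12,\qquad s_{n+1}^2=s_n^2-\tau(2-\tau)\varphi_n^2.$$
Since $\gamma_n-\tau\ge\gamma/2$, we have $0<\varphi_n^2\le4\varepsilon^2/\gamma\le\frac14$. Each decrement of $s_n^2$ is positive and at most $16\varepsilon^2/(\gamma L)$. In the stated range, the $s_n$ are therefore well defined and distinct, and $s_n\ge\frac12\ge\varphi_n$.

Choose a continuous function $\omega:[0,\infty)\to[0,\pi/2)$ with $\cos\omega(s_n)=\varphi_n/s_n$ for these finitely many $n$. On $H_1=\mathbb R^2$ let
$$Ux=x-\cos\omega(\|x\|)\,\mathrm{Rot}_{\omega(\|x\|)}\,x,$$
where $\mathrm{Rot}_\omega$ is the rotation through the angle $\omega$. Then $U$ is continuous, $F(U)=\{0\}$, and $\langle x-Ux,x\rangle=\|x-Ux\|^2$.

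Take $H_2=H_3=\mathbb R$, $A=0$, $By=\sqrt L\,y$ and $T=I$. Then (A1) and (A2) hold, and $\Gamma=\{0\}$. Start with $\|x_0\|=s_0$ and $y_0=\varepsilon/\sqrt L$, so that $\|z_0\|\le1$.

Suppose that $\|x_n\|=s_n$ and $|By_n|=\varepsilon$. Then $r_n^2=\varphi_n^2+\varepsilon^2>\varepsilon^2$, and the choice of $\varphi_n$ gives
$$\tau_n=\gamma_n\frac{\varphi_n^2+\varepsilon^2}{\varphi_n^2+L\varepsilon^2}=\tau.$$
Hence $y_{n+1}=-y_n$ and $\|x_{n+1}\|^2=s_n^2-\tau(2-\tau)\varphi_n^2$. The result follows by induction. $\square$

The second family concerns *span methods*, whose iterates satisfy

$$z_{n+1}\in z_0+\operatorname{span}\{e_l,\ Mz_l:\ l\le n\}. \tag{5.1}$$

This class contains (1.2) with arbitrary step-sizes, as well as its inertial variants. The example chains together copies of a Chebyshev construction of the kind used by Nemirovsky [22] for linear equations.

**Theorem 5.2.** *Let $L\ge81$ and $0<\varepsilon\le1/5$. There is a problem satisfying (A1) and (A2), with $\|G\|^2=L$ and $\operatorname{dist}(0,\Gamma)\le1$, such that every sequence (5.1) with $z_0=0$ has*
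$$r_n>\varepsilon\qquad\text{for all }n\le\frac{\sqrt L}{324\,\varepsilon^2}.$$

*Proof.* Let $N=\lfloor\sqrt L/9\rfloor$. Let $C_N$ be the Chebyshev polynomial of degree $N$, transferred to $[9,L]$. Denote its extreme points by $\lambda_0,\dots,\lambda_N$, and the corresponding Lagrange polynomials by $l_0,\dots,l_N$. Both $l_j(0)$ and $C_N(\lambda_j)=\pm1$ alternate in sign, so
$$\Theta:=\sum_j|l_j(0)|=|C_N(0)|=\cosh\Big(N\ln\frac{\sqrt L+3}{\sqrt L-3}\Big)\le\cosh1<3.$$
Here we used $\ln\frac{1+t}{1-t}\le3t$ for $0\le t\le\frac12$.

Put $w_j=|l_j(0)|/\Theta$ and $\|p\|_w^2=\sum_jw_jp(\lambda_j)^2$. Interpolation and the Cauchy–Schwarz inequality give $|p(0)|\le3\|p\|_w$ whenever $\deg p\le N$. On $X=\mathbb R^{N+2}$, let
$$A_0=\operatorname{diag}(0,\sqrt{\lambda_0},\dots,\sqrt{\lambda_N}),\qquad a=\tfrac1{\sqrt2}(1,\sqrt{w_0},\dots,\sqrt{w_N}).$$
Then $\|a\|=1$. Let $\mathcal K_j=\{p(A_0^2)a:\deg p<j\}$, with $\mathcal K_j=\{0\}$ for $j\le0$.

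Call $\xi\in X$ *settled* if $\langle a,\xi\rangle\ge\varepsilon$ and $\|A_0\xi\|\le\varepsilon$. For $\xi=p(A_0^2)a$ with $\deg p\le N$,
$$\langle a,\xi\rangle\le2\|p\|_w,\qquad\|A_0\xi\|\ge\tfrac3{\sqrt2}\|p\|_w.$$
Since $3/\sqrt2>2$, no vector of $\mathcal K_{N+1}$ is settled.

Let $k=\lfloor1/(18\varepsilon^2)\rfloor\ge1/(36\varepsilon^2)$. Take $H_1=H_3=X^k$, $A=\operatorname{diag}(A_0,\dots,A_0)$, $H_2=\mathbb R$, $B=0$ and $T=I$. Write $x=(x^1,\dots,x^k)$ and put
$$\Omega=\{x:\ Ax=0,\ \langle a,x^i\rangle\ge3\varepsilon\text{ for all }i\}.$$
Then $\operatorname{dist}(0,\Omega)^2=18k\varepsilon^2\le1$.

If all blocks of $x$ are settled, define $Ux=P_\Omega x$. Otherwise let $x^i$ be the first block that is not settled, and distinguish two cases.

(a) If $\langle a,x^i\rangle<\varepsilon$, obtain $Ux$ from $x$ by adding $2\varepsilon a$ to block $i$.

(b) If $\langle a,x^i\rangle\ge\varepsilon$, so that $\|Ax\|>\varepsilon$, put $Ux=x-A^*Ax/L$.

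Let $\bar x\in\Omega$. In case (a),
$$\langle x-Ux,x-\bar x\rangle=2\varepsilon\langle a,\bar x^i-x^i\rangle\ge4\varepsilon^2=\|x-Ux\|^2.$$
In case (b), the same inner product equals $\|Ax\|^2/L\ge\|x-Ux\|^2$. In both cases $\|x-Ux\|\ge3\varepsilon/L$, and the residual exceeds $\varepsilon$. It follows that $F(U)=\Omega$ and that (A1) holds. Any sequence along which $x-Ux\to0$ eventually has $Ux=P_\Omega x$, so (A2) holds as well.

We claim that $x_n^i\in\mathcal K_{n-(i-1)(N+1)}$ for all $n$ and $i$. This is true for $n=0$. Assume it for all $l\le n$. Multiplication by $A_0^2$ maps $\mathcal K_j$ into $\mathcal K_{j+1}$, which accounts for $Mz_l$ and for $e_l$ in case (b). Case (a) introduces $a$ into block $i$ only if $i=1$ or $x_l^{i-1}$ is settled. The latter requires $l>(i-1)(N+1)$, so in both situations $a\in\mathcal K_{l+1-(i-1)(N+1)}$. Finally, if all blocks of $x_l$ are settled, then $l>k(N+1)$. The claim for $n+1$ is then trivial, because $\mathcal K_{N+2}=X$. This proves the claim.

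For $n\le k(N+1)$, the claim gives $x_n^k\in\mathcal K_{N+1}$. So case (a) or (b) applies at $x_n$, and $r_n>\varepsilon$. Since $k(N+1)\ge\sqrt L/(324\varepsilon^2)$, the proof is complete. $\square$

**Remark 5.3.** By Theorems 3.6 and 5.2, the best worst-case exponent of $\Lambda$ for (1.2)–(1.3) is $1$, the same as for all span methods. We do not know whether the factor $\Lambda^{o(1)}$ can be removed by a choice of $\gamma_n\in(0,2)$ alone.
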